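# How Much Can a Surrogate Save? The Optimal Training–Sampling Trade-off in Constrained Black-Box Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from a Gibbs distribution on a convex body in $\mathbb R^d$ whose potential is available only through an expensive solver. A surrogate is trained once with $Q$ solver calls, and each new sample may use $T$ further calls. We determine the optimal trade-off between these costs. For targets with bounded smoothness and log-Sobolev constants, log-concave or not, it is
$$T\cdot(\log Q)^2\approx d$$
up to factors polylogarithmic in $d$, until $T$ reaches order one. A bound $H$ on the $s$-th derivative lowers the cost to $H^2/(\log Q)^s$ whenever this is smaller, and this is again optimal. Polynomial training therefore saves only logarithmic factors in the worst case. Removing the solver altogether takes $\exp(\tilde\Theta(\sqrt d))$ calls, whereas learning the gradient of the potential to constant accuracy takes $\exp(\tilde\Omega(d))$.

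## 1 Introduction

In simulation-driven design, one evaluation of a potential may require solving a PDE, and a designer wants many samples. It is natural to pay for a training set once and reuse it. *Surrogate-Based Constrained Langevin Sampling* (Anonymous; henceforth SCLS) compares zero-order Langevin dynamics, which calls the solver at every step, with dynamics driven by a learned gradient. Its experiments find the first more accurate and the second faster, and its appendix proposes a hybrid.

This leaves a basic question: how many solver calls per sample can a given amount of training replace? Classical approximation rates such as $Q^{-s/d}$ say little until $Q$ is exponential in $d$. The analysis in SCLS also assumes that the training distribution dominates every distribution the sampler visits.

We answer the question over all surrogates and all ways of combining them with the solver. Our contributions are the following:

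1. We construct a hybrid sampler whose cost per sample decreases as a power of $\log Q$, the exponent being the order of smoothness. It needs neither log-concavity nor a dominating training distribution.
2. We prove a matching lower bound. It holds for strongly log-concave targets, even if the algorithm keeps retraining while it samples.
3. We locate the training budget at which the solver becomes unnecessary, and show that learning an accurate gradient costs superpolynomially more.

Only solver calls are counted. We make no claim about other computation.

## 2 From Surrogate Models to a Query Trade-off

Posterior regularization, as used in SCLS, leads to targets
$$\pi_f(x)\propto \exp\big(-U_0(x)-f(x)\big)\,\mathbb 1_{x\in\Omega}.\tag{1}$$
The domain $\Omega$ and the prior potential $U_0$ are known. The penalty $f$ is a black box, and a *query* returns $f(x)$ at a chosen $x\in\Omega$.

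**Definition 1.** A *$(Q,T,\varepsilon)$-sampler* for a class $\mathcal F$ is a pair of randomized algorithms. The training algorithm makes at most $Q$ adaptive queries and stores a state $S$ of arbitrary size. The sampling algorithm reads $S$, makes at most $T$ queries, and outputs a point whose law given $S$ is denoted $\mu_S$. We require $\mathbb E\,TV(\mu_S,\pi_f)\le\varepsilon$ for every $f\in\mathcal F$.

**Remark 1.** Accuracy is measured conditionally on $S$, so one trained state serves any number of independent runs. Replaying stored samples does not qualify.

## 3 Assumptions and Preliminaries

For tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. A measure $\mu$ satisfies $\mathrm{LSI}(a)$ if $\mathrm{Ent}_\mu(u^2)\le 2a\,\mathbb E_\mu\|\nabla u\|^2$ for all smooth $u$. Fix an integer $s\ge1$ and let $d\ge2$. Constants $c,C>0$ depend only on $s$.

1. **Assumption A:** $\Omega$ is compact and convex, contains a ball of radius $r>0$ about $0$, and lies in the ball of radius $R$ about $0$. The function $U_0$ is continuous and convex.
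2. **Assumption B:** $f$ is smooth, and for given $\beta$ and $H\le L$ we have on $\Omega$
$$\|\nabla^2f\|_{\rm op}\le\beta,\qquad \|\nabla^sf\|\le H,\qquad \|\nabla^jf\|\le L\quad(1\le j\le s).$$
3. **Assumption C:** $\pi_f$ satisfies $\mathrm{LSI}(1)$, and $U_0+f+\frac K2\|x\|^2$ is convex for a given $K\in[0,\beta]$.

Let $\mathcal F$ be the class of such $f$. The log-Sobolev constant is normalized by rescaling space. The value $K=\beta$ is always admissible, and $K=0$ means log-concavity. Taking $s=2$ and $H=\beta\sqrt d$ imposes only $\beta$-smoothness and a gradient bound, as in SCLS.

## 4 The Optimal Trade-off in the Black-Box Setting

Both bounds are expressed through
$$\sigma^2(p)=\min\Big\{\frac{H^2}{p^s},\ \frac{\beta^2d}{p^2}\Big\}.\tag{2}$$
Informally, $e^p$ queries reveal the components of $f$ of degree up to $p$, and $\sigma^2(p)$ is the variance of the rest. Put
$$t_K=1+\log(64(1+K)),\qquad A=(2+2t_K)e^{4Kt_K}.$$
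For log-concave targets, $A$ is an absolute constant.

**Theorem 1 (What Training Achieves).** *Let $p\ge2+32\beta$, $\varepsilon\in(0,\frac12]$ and $\Lambda=\log\big(Adp(2+L+R)/\varepsilon\big)$. Under Assumptions A, B and C there is a $(Q,T,\varepsilon)$-sampler with*
$$Q\le\exp(CAp\Lambda^3),\qquad T\le C\big(1+\sigma^2(p)\big)\Lambda^4 .$$
*If $\sigma(p)\le c\varepsilon$, one can take $T=0$.*

**Theorem 2 (What Training Cannot Achieve).** *Let $\beta\le1$, let $\Omega$ be the ball of radius $\sqrt d$, and let $U_0(x)=\|x\|^2$. There are constants $c_0,C_0$ such that the following hold for $p\le d$, integers $M,Q\ge1$, and $v^2=c_0\sigma^2(p)/\log(2+p)$.*

1. ***Cost per sample.*** *Let $p\ge C_0\log(dM)$. Suppose an algorithm makes $N$ queries in total and outputs $M$ points. Suppose that, for every $f\in\mathcal F$, they can be coupled with $M$ independent draws from $\pi_f$ so that at most $M/2$ pairs differ in expectation. Then $N+M\ge Mv^2/32$. In particular, if $p\ge C_0\log(dQ)$, every $(Q,T,\frac12)$-sampler has $T+2\ge v^2/32$.*
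2. ***Solver-free sampling.*** *If $\varepsilon\le\frac1{20}$, $p\ge C_0\log(dQ/\varepsilon)$, and a $(Q,0,\varepsilon)$-sampler exists, then $v\le15\varepsilon$.*
3. ***Gradient surrogates.*** *Let $p\ge C_0\log(dQ)$. For any algorithm that builds a vector field $G$ from $Q$ queries, some $f\in\mathcal F$ has*
$$\mathbb E\,\pi_f\big(\|G-\nabla f\|^2\le c\,pv^2\big)\le\tfrac1{10}.$$

*All three statements remain true if $\mathcal F$ is restricted to $1$-strongly log-concave targets.*

Let $T^*(Q)$ be the least $T$ for which a $(Q,T,\varepsilon)$-sampler exists, in the worst case over $\Omega$ and $U_0$. The notation $\tilde\Theta$ hides powers of $\log d$, and no powers of $\log Q$.

**Corollary 1 (The Trade-off).** *Fix $s$ and $\beta$. Let $R\ge\sqrt d$ and $\varepsilon\le\frac12$, with $L,R,1/\varepsilon$ polynomially bounded in $d$. For large $d$ and $\exp(\log^4d)\le Q\le e^d$,*
$$1+T^*(Q)=\tilde\Theta\Big(1+\min\Big\{\frac{H^2}{(\log Q)^s},\ \frac d{(\log Q)^2}\Big\}\Big).$$
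*For $s=2$, $H=\beta\sqrt d$ and $d^{-1/2}\le\varepsilon\le\frac1{20}$, the least $Q$ with $T^*(Q)=0$ satisfies $\log Q=\tilde\Theta(\sqrt d/\varepsilon)$.*

**Remark 2.** In the latter class, part 3 of Theorem 2 shows that $\mathbb E_{\pi_f}\|G-\nabla f\|^2=O(1)$ requires $\log Q=\Omega(d/\log d)$. Accurate gradients, which SCLS aims to learn, are thus far more expensive than accurate samples.

## 5 Zero-Order Correction of a Surrogate Sample

Put $\eta=1/p$. For $X\sim\pi_g$ and an independent standard Gaussian $\xi$, let $\rho_g$ be the law of $Y=X+\sqrt\eta\,\xi$. The law of $X$ given $Y=y$ is
$$\nu^g_y(dx)\propto e^{-\|x-y\|^2/(2\eta)}\,\pi_g(dx).$$
For $g\in\mathcal F$ it is $(p-K)$-strongly log-concave, so it satisfies $\mathrm{LSI}(2\eta)$.

The sampler draws $Y$ from a learned approximation of $\rho_f$, at no query cost. It then samples from $\nu_Y^f$ using a learned potential $\hat f$. The solver is needed only for the residual $f-\hat f$.

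**Lemma 1 (Zero-Order Correction).** *Let $\nu_0$ and $\nu\propto e^{-h}\nu_0$ be $1$-strongly log-concave on a convex body. Suppose $\nabla h$ is $\frac18$-Lipschitz and $\|\nabla h\|_{L^2(\nu)}\le\ell$, where $\ell\ge1$. For $\delta\le\frac12$, an algorithm that knows $\nu_0$ and $\ell$ can sample within total variation $\delta$ of $\nu$ using at most $C\ell^2\log^4(2\ell/\delta)$ evaluations of $h$.*

## 6 Learning the Surrogate Model

### 6.1 Regression under a Log-Sobolev Inequality

The regression targets are local averages, which are much more regular than $f$.

**Lemma 2 (Regularity of Local Averages).** *If $g\in\mathcal F$ and $|\varphi|\le B$, then $F(y)=\int\varphi\,d\nu_y^g$ satisfies*
$$\|\nabla^kF(y)\|\le B\,k!\,(2p)^{k/2}\qquad\text{for all }k\ge0,\ y\in\mathbb R^d.\tag{3}$$

**Lemma 3 (Learning under a Known Distribution).** *Let $\mu$ have a smooth positive density on $\mathbb R^d$ and satisfy $\mathrm{LSI}(A)$. Let $\mathcal H$ be a family of maps $\mathbb R^d\to\mathbb R^m$ whose coordinates satisfy (3). Let $B,\Gamma\ge1$ and $\delta\le1$, and suppose that $d,p,m,B,1/\delta$ and $\mathbb E_\mu\|Y\|^2$ are at most $e^\Gamma$.*

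1. *$\mathcal H$ contains a $\delta$-net $\mathcal N$ for $L^2(\mu)$ with $\log|\mathcal N|\le\exp(CAp\Gamma^3)$.*
2. *Take $\exp(CAp\Gamma^3)$ independent pairs $(Y,Z)$ with $Y\sim\mu$, $|Z_i|\le B$ and $\mathbb E[Z\mid Y]=F(Y)$, where $F\in\mathcal H$. With probability at least $1-\delta^4$, least squares over $\mathcal N$ returns $\hat F$ with $\|\hat F-F\|_{L^2(\mu)}\le2\delta$. This remains true if each label is perturbed by at most $e^{-C\Gamma}$.*

### 6.2 Surrogate Langevin Dynamics with Restarts

The net in Lemma 3 depends on $\mu$, so the lemma cannot be used directly with the unknown $\rho_f$. Instead we train on the current law of the surrogate dynamics, which is known.

Let $m_g(y)$ be the mean of $\nu_y^g$. The score of $\rho_g$ is $b_g(y)=p\,(m_g(y)-y)$. One round starts from a candidate $g\in\mathcal F$, takes $Y_0\sim\rho_g$, and iterates
$$Y_{j+1}=Y_j+\gamma\,b_{g_j}(Y_j)+\sqrt{2\gamma}\,\xi_j,\qquad j=0,\dots,J-1,\quad J\gamma=t_K.\tag{4}$$
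Here $g_j\in\mathcal F$ is obtained by regressing $m_f$ under the law $\mu_j$ of $Y_j$.

Without convexity, the log-Sobolev constant of $\mu_j$ may grow exponentially in time. We therefore end the round by replacing $\mu_J$ with a nearly closest $\rho_{g'}$ in $W_2$, where $g'\in\mathcal F$. This resets the constant and keeps enough of the progress.

**Lemma 4 (Learning the Smoothed Target).** *With $\exp(CAp\Lambda^3)$ queries one can find $g\in\mathcal F$ such that $W_2(\rho_g,\rho_f)\le\varepsilon/(8\sqrt p)$ with probability at least $1-\varepsilon/8$.*

### 6.3 Hermite Learning of Local Averages

The second stage matches local averages of the first $s-1$ derivatives.

**Lemma 5 (Learning the Potential).** *Let $g\in\mathcal F$ be given. With $\exp(CAp\Lambda^3)$ queries one can find $\hat f\in\mathcal F$ such that, with probability at least $1-\varepsilon/8$,*
$$\sqrt{2\eta}\,\|\nabla(f-\hat f)\|_{L^2(\nu^f_y)}\le CHp^{-s/2}+e(y)\quad\text{for all }y,$$
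*where $e\ge0$ and $\|e\|_{L^2(\rho_g)}\le\varepsilon/8$.*

## 7 A Potential That Resists Training

For Theorem 2, let $f$ be the centered Gaussian field with covariance $v^2k$, where
$$k(x,x')=\exp\big(-p\|x-x'\|^2/(2d)\big).$$
A typical sample lies about $v$ standard deviations below the mean of this field. Each query reveals one Gaussian coordinate, so finding such a point takes about $v^2$ queries. Independent samples are almost uncorrelated under $k$, so they cannot share this work.

**Lemma 6 (The Random Potential).** *In the setting of Theorem 2, let $C_0\log d\le p\le d$.*

1. *On an event $\mathcal G$ of probability at least $1-e^{-d}$, we have $f\in\mathcal F$, and $\pi_f$ is $1$-strongly log-concave with density at most $e^{3d}/\mathrm{vol}(\Omega)$.*
2. *On $\mathcal G$, independent $X,X'\sim\pi_f$ satisfy $k(X,X')\le e^{-cp}$ except with probability $e^{-d}$.*
3. *For every Borel set $I\subset\mathbb R$, $\ \big|\mathbb E\,\pi_f(f\in I)-\mathcal N(-v^2,v^2)(I)\big|\le e^{-cp}$.*

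## 8 Related Work

**Zero-Order Methods.** Zero-order Langevin sampling was studied by Shen et al. (2019). For well-conditioned targets, $\tilde O(d)$ evaluations per sample suffice (Andrieu et al., 2024; Chen et al., 2026a). Gopi et al. (2022) give an almost dimension-free bound for Lipschitz convex penalties. Lemma 1 adapts their method, using the proximal sampler of Lee et al. (2021) and the two-point rejection step of Fan et al. (2023). The lower bounds of Chewi et al. (2024) for gradient queries and Vempala (2026) for membership queries concern one sample without training. We know of no published matching trade-off between training and sampling queries in high dimension.

**Surrogates.** Correcting a surrogate with the true model is the idea of delayed acceptance (Christen & Fox, 2005), and Conrad et al. (2016) refine the surrogate during sampling. The rates of Stuart & Teckentrup (2018) and Holzmüller & Bach (2023) have exponents of order $1/d$ at fixed smoothness. Training each step on the law produced by earlier steps follows Ross & Bagnell (2010). A separation between learning a law and learning its score, in a statistical setting, appears in arXiv:2612.27425.

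**Analytic Tools.** The scale $\exp(\tilde O(\sqrt d))$ occurs in learning convex sets under a known Gaussian measure (Klivans et al., 2008). For strongly log-concave measures, see Milman (2018) on spectral comparison and arXiv:2612.44755 on polynomial approximation. The hypercontractive step in Lemma 3 uses the mechanism of Diaconis & Saloff-Coste (1996) and is related to the eigenvalue counting of Arora et al. (2010). Lemma 2 is an elementary Appell polynomial estimate; compare Balasubramanian & Kasiviswanathan (2026) and the cumulant bounds of Chen et al. (2026b). Part 3 of Lemma 6 is a planting argument (Achlioptas & Coja-Oghlan, 2008).

## 9 Conclusion

For well-conditioned black-box targets, the best worst-case speed-up from $Q$ training evaluations is a power of $\log Q$ determined by smoothness. It is attained by learning the target at a coarse scale and using the solver for a local correction. The bounds match for fixed $\beta$. The optimal dependence on large $\beta$ and $K$ remains open, as does a version of the training procedure with running time polynomial in $Q$.

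## A Background on Functional Inequalities

Unless otherwise attributed, these facts are in Bakry et al. (2014). In (F2)–(F5), $\mu$ satisfies $\mathrm{LSI}(a)$.

**(F1)** A $(1/a)$-strongly log-concave measure on a convex set satisfies $\mathrm{LSI}(a)$. The inequality $\mathrm{LSI}(a)$ implies $\mathrm{Var}\,u\le a\,\mathbb E\|\nabla u\|^2$. An $\ell$-Lipschitz map multiplies the constant by at most $\ell^2$, and constants add under convolution.

**(F2)** We have $W_2^2(\mu',\mu)\le2a\,\mathrm{KL}(\mu',\mu)$. With Pinsker's inequality, this gives for $\mu'\propto e^{-u}\mu$
$$W_2(\mu',\mu)\le a\|\nabla u\|_{L^2(\mu')},\qquad TV(\mu',\mu)\le\tfrac12\sqrt a\,\|\nabla u\|_{L^2(\mu')}.$$

**(F3)** If $\nabla u$ is $\frac1{4a}$-Lipschitz, then
$$\mathbb E_\mu e^{u-\mathbb E_\mu u}\le\mathbb E_\mu e^{a\|\nabla u\|^2}\le\sqrt2\,\exp\big(2a(\mathbb E_\mu\|\nabla u\|)^2\big).$$
The first inequality is due to Bobkov & Götze (1999). The second follows from the Herbst bound $\mathbb E e^{(\varphi-\mathbb E\varphi)^2/(4a)}\le\sqrt2$ for $1$-Lipschitz $\varphi$.

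**(F4)** Let $\mu=e^{-V}dx$ with $V$ smooth on $\mathbb R^d$, and let $P_t$ be the semigroup generated by $\mathcal L=\Delta-\nabla V\cdot\nabla$. Then $\|P_tu\|_{L^2(\mu)}\le\|u\|_{L^q(\mu)}$ for $q=1+e^{-2t/a}$. Also $\mathrm{KL}(\mu'P_t,\mu)\le e^{-2t/a}\,\mathrm{KL}(\mu',\mu)$.

**(F5)** If moreover $\nabla^2V\succeq-2KI$, the log-Harnack inequality (Wang, 2010) gives $\mathrm{KL}(\mu'P_1,\mu)\le(\frac14+K)\,W_2^2(\mu',\mu)$.

## B Proofs

*Proof of Lemma 1.* Let $D$ be a large constant multiple of $\log(2\ell/\delta)$. Put $\ell_1^2=12\ell^2D$ and $\tau=1/(32D\ell_1^2)$. Let $\nu^y$ and $q^y$ be $\nu$ and $\nu_0$ reweighted by $e^{-\|x-y\|^2/(2\tau)}$. Both satisfy $\mathrm{LSI}(\tau/(1+\tau))$.

**The ideal chain.** Take $X_0\sim\nu_0$, $Y_n\sim\mathcal N(X_n,\tau I)$ and $X_{n+1}\sim\nu^{Y_n}$. This chain preserves $\nu$. By (F2),
$$W_2(\nu_0,\nu)\le\ell,\qquad W_2(\nu^y,\nu^{y'})\le\frac{\|y-y'\|}{1+\tau},\qquad TV(\nu^y,\nu^{y'})\le\frac{\|y-y'\|}{\sqrt\tau}.$$
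After $n_*=\lceil D/\tau\rceil+1$ steps, its distance from $\nu$ in total variation is therefore at most $\ell\tau^{-1/2}e^{-D/2}$.

Let $w(y)=\|\nabla h\|_{L^2(\nu^y)}$. By Jensen's inequality and (F3), $\mathbb E e^{w(Y)^2}\le\sqrt2e^{2\ell^2}$ in stationarity, and
$$1+\chi^2(\nu_0,\nu)\le\mathbb E_\nu e^{2(h-\mathbb E_\nu h)}\le\sqrt2e^{8\ell^2}.$$
Data processing, Cauchy–Schwarz and Markov's inequality now give
$$\mathbb P\big(w(Y_n)>\ell_1\big)\le\sqrt2\,e^{5\ell^2-\ell_1^2/2}\le2e^{-D}.$$

**One step.** Draw $X,X'$ independently from the known law $q^y$. Put $\Delta=h(X')-h(X)$, and accept $X$ with probability $\min(1,e^{\Delta-1})$. Make at most $\lceil2D\rceil$ attempts, and stay put if all fail.

Suppose $w(y)\le\ell_1$. By (F2), $W_2(\nu^y,q^y)\le\tau\ell_1$, so $\mathbb E_{q^y}\|\nabla h\|\le2\ell_1$. Applying (F3) to $\pm Dh$ gives
$$\mathbb Ee^{D\Delta}\le2e^{16\tau D^2\ell_1^2}=2e^{D/2}.$$
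The untruncated weight $e^{\Delta-1}$ has mean at least $1/e$ and reweights the law of $X$ exactly to $\nu^y$. Truncation removes mass at most $\mathbb Ee^{D(\Delta-1)}\le2e^{-D/2}$. Thus each attempt succeeds with probability at least $1/4$, and the step has error at most $Ce^{-D/2}$.

Coupling with the ideal chain bounds the total error by $C(n_*+\ell\tau^{-1/2})e^{-D/2}\le\delta$. The number of evaluations is $O(n_*D)=O(\ell^2D^4)$. □

*Proof of Lemma 2.* Fix $y$, let $X\sim\nu_y^g$, and define
$$\mathcal A_k(x)=\nabla_\theta^k\,\frac{e^{\langle\theta,x\rangle}}{\mathbb Ee^{\langle\theta,X\rangle}}\bigg|_{\theta=0}.$$
Then $\mathcal A_0=1$ and $\mathbb E\mathcal A_k(X)=0$ for $k\ge1$. For a symmetric tensor $\Theta$ with slices $\Theta_i$, we have $\partial_i\langle\Theta,\mathcal A_k\rangle=k\langle\Theta_i,\mathcal A_{k-1}\rangle$. Induction using the Poincaré inequality gives
$$\mathbb E\langle\Theta,\mathcal A_k(X)\rangle^2\le(2\eta)^k(k!)^2\|\Theta\|^2.$$
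Since $\nu^g_{y+\eta\theta}\propto e^{\langle\theta,x\rangle}\nu_y^g$, we have $\nabla^kF(y)=p^k\,\mathbb E[\varphi(X)\mathcal A_k(X)]$. Cauchy–Schwarz gives (3). □

*Proof of Lemma 3.* Function norms are in $L^2(\mu)$. Put $k=\lceil3\Gamma\rceil+2$ and $\lambda=2e^2k^2p$. Let $\Pi$ be the spectral projection of $-\mathcal L$ onto $[0,\lambda]$.

**Reduction to low frequencies.** The spectral theorem gives $\|u\|^2\le\|\Pi u\|^2+\lambda^{-1}\|\nabla u\|^2$. Iterating coordinatewise and using (3), we obtain for $F,F'\in\mathcal H$
$$\|F-F'\|^2\le\sum_{j<k}\lambda^{-j}\|\Pi\nabla^j(F-F')\|^2+4mB^2e^{-2k}.\tag{5}$$
The last term is at most $\delta^2/2$. The list $(\lambda^{-j/2}\nabla^jF)_{j<k}$ has $n_1\le e^{C\Gamma^2}$ scalar entries. Each is bounded by $B$ and is $B\sqrt\lambda$-Lipschitz.

Put $\zeta=\delta/(12B\sqrt{n_1})$. Cover the ball of radius $2e^\Gamma/\zeta$ by disjoint cubes of diameter $\zeta/\sqrt\lambda$. Treat the remainder, which has mass at most $\zeta^2/4$, as one more cell. The number $n_0$ of cells satisfies $\log n_0\le Cd\Gamma^2$. If $\mathcal C$ denotes conditional expectation on this partition, every entry $u$ satisfies $\|u-\mathcal Cu\|\le2B\zeta$.

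**Counting low frequencies.** Choose $t$ so that $\omega:=e^{-2t/A}=1/(2\log n_0)$. Summing over cells $E$, and using (F4) and concavity,
$$\|\Pi\mathcal C\|_{\rm HS}^2\le e^{2\lambda t}\sum_E\frac{\|P_t\mathbb 1_E\|^2}{\mu(E)}\le e^{2\lambda t}\sum_E\mu(E)^{1-2\omega}\le e^{2\lambda t}n_0^{2\omega}=e\,(2\log n_0)^{A\lambda}.$$
This is at most $\exp(CAp\Gamma^3)$.

The contraction $\Pi\mathcal C$ has at most $n_2=\|\Pi\mathcal C\|_{\rm HS}^2/\zeta^2$ singular values above $\zeta$. Its image of the ball of radius $B$ is therefore covered by $(3/\zeta)^{n_2}$ balls of radius $2B\zeta$.

Group the members of $\mathcal H$ by recording, for each entry $u$, a ball containing $\Pi\mathcal Cu$. Within a group, corresponding entries satisfy $\|\Pi(u-u')\|\le8B\zeta$. By (5), each group has diameter at most $\delta$. One representative per group gives a net with $\log|\mathcal N|\le n_1n_2\log(3/\zeta)$, proving part 1.

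**Regression.** The squared loss is at most $4mB^2$. Its expectation at $F'$ is $\|F'-F\|^2$ plus a constant independent of $F'$. By Hoeffding's inequality, all empirical losses on $\mathcal N$ are within $\delta^2$ of their means with probability at least $1-\delta^4$. The allowed perturbation changes them by at most $\delta^2/2$. Hence $\|\hat F-F\|^2\le4\delta^2$. □

*Proof of Lemma 4.* Let $\delta=e^{-C_1\Lambda}$ with $C_1$ large, and take $J=\lceil t_K/\delta^2\rceil$ in (4). For $g\in\mathcal F$, the measure $\rho_g$ satisfies $\mathrm{LSI}(2)$. Moreover $\nabla b_g=p^2\,\mathrm{Cov}(\nu_y^g)-pI$, so
$$-pI\preceq\nabla b_g\preceq2KI.$$
Since $\gamma\le\eta$, the map $y\mapsto y+\gamma b_g(y)$ is $(1+2K\gamma)$-Lipschitz.

**The regressions.** By (F1), each step of (4) changes a log-Sobolev constant $a$ to at most $(1+2K\gamma)^2a+2\gamma$. Hence every $\mu_j$ satisfies $\mathrm{LSI}(A)$. By induction, $Y_j$ is the sum of a vector of norm at most $R$ and a centered Gaussian with covariance at most $2\eta I$.

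Lemmas 2 and 3 therefore apply to $\mu_j$ and $\{m_g:g\in\mathcal F\}$, with $\Gamma=O(\Lambda)$. Using labels $Z\sim\nu_Y^f$, they yield
$$\|m_{g_j}-m_f\|_{L^2(\mu_j)}\le2\delta.$$
Drawing $Y\sim\mu_j$ needs no queries. To draw $Z$, rescale space by $\sqrt{2\eta}$ and apply Lemma 1 with $\nu_0=\nu_Y^0$, $h=f$ and $\ell=1+L$. Choose its accuracy to be $\delta$ divided by the total number of labels.

We run $\lceil\log_2(1/\delta)\rceil$ rounds. The total cost is $\exp(CAp\Lambda^3)$, and all regressions succeed with probability at least $1-\varepsilon/8$. Fix such an outcome.

**One round.** Couple (4) synchronously with $dZ_u=b_f(Z_u)\,du+\sqrt2\,dB_u$, where $Z_0=Y_0$. By variation of constants, $Z_u$ is the sum of a vector of norm at most $R$ and a $\mathcal N(0,\eta I)$ vector. Thus $\|b_f(Z_u)\|_{L^2}\le p(2R+\sqrt d)$. The errors $e_j=\|Y_j-Z_{j\gamma}\|_{L^2}$ consequently satisfy
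$$e_{j+1}\le(1+2K\gamma)e_j+2\gamma p\delta+\gamma p\Big(\gamma p(2R+\sqrt d)+\sqrt{2\gamma d}\Big).$$
As $\gamma\le\delta^2$, this gives $e_J\le\delta':=CAp^2(R+\sqrt d)\,\delta$.

Apply (F5) up to time $1$, then (F4) and (F2), to the diffusion for $\rho_f$:
$$W_2^2(\rho_gP_{t_K},\rho_f)\le(1+4K)\,e^{-(t_K-1)}\,W_2^2(\rho_g,\rho_f)\le\tfrac1{16}W_2^2(\rho_g,\rho_f).$$
Choose $g'\in\mathcal F$ minimizing $W_2(\rho_{g'},\mu_J)$ up to $\delta$. This needs no queries. Only finitely many $\mu_J$ can occur, so the choices can be fixed in advance. Since $f$ is itself a candidate,
$$W_2(\rho_{g'},\rho_f)\le2W_2(\mu_J,\rho_f)+\delta\le\tfrac12W_2(\rho_g,\rho_f)+3\delta'.$$
Any initial candidate is at distance at most $2R$. The final distance is thus at most $2R\delta+6\delta'$, which is at most $\varepsilon/(8\sqrt p)$ for large $C_1$. □

*Proof of Lemma 5.* For $s=1$, take $\hat f=g$. Otherwise let $\delta$ be as above and put $f_0=g$. Given $f_n\in\mathcal F$, define for $u\in\mathcal F$
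$$F_u(y)=\Big(\int\nabla^ju\,d\nu_y^{f_n}\Big)_{1\le j<s}.$$
By Lemma 2 this family satisfies (3). Labels for $F_f$ are the derivatives of $f$ at a point $X$ drawn from the known law $\nu_Y^{f_n}$.

These derivatives can be computed to any prescribed accuracy with $(d+1)^s$ queries. Use finite differences at $(1-\tau)X$ with step $\tau r/s$. The query points stay in $\Omega$, and the error in each entry is at most $2\tau RL$.

Lemma 3 gives $f_{n+1}\in\mathcal F$ such that $\Delta_n(y)=\|F_{f_{n+1}}(y)-F_f(y)\|$ has $L^2(\rho_g)$ norm at most $2\delta$. Applying the Poincaré inequality $s-1$ times, with $2\eta\le1$, gives
$$\|\nabla(f-f_{n+1})\|_{L^2(\nu_y^{f_n})}\le\Delta_n(y)+2H(2\eta)^{(s-1)/2}.$$
Put $r_n(y)=\|\nabla(f-f_n)\|_{L^2(\nu_y^f)}$. By (F2), $W_2(\nu_y^f,\nu_y^{f_n})\le2\eta\,r_n(y)$. Since $\nabla(f-f_{n+1})$ is $2\beta$-Lipschitz,
$$r_{n+1}(y)\le\Delta_n(y)+2H(2\eta)^{(s-1)/2}+4\beta\eta\,r_n(y).$$
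Here $4\beta\eta\le\frac18$ and $r_0\le2L$. After $n=\lceil\log_2(1/\delta)\rceil$ iterations,
$$r_n\le4H(2\eta)^{(s-1)/2}+e,\qquad\|e\|_{L^2(\rho_g)}\le(4+2L)\delta\le\varepsilon/8.$$
Take $\hat f=f_n$. The failure probability is at most $n\delta^4\le\varepsilon/8$. □

*Proof of Theorem 1.* It suffices to treat the term $H^2/p^s$ in (2). The other term is the case $s=2$, $H=\beta\sqrt d$, with $L$ increased to $\max(L,\beta\sqrt d)$.

Train $g$ by Lemma 4 and then $\hat f$ by Lemma 5. Both succeed except with probability $\varepsilon/4$. To sample, draw $Y\sim\rho_g$. By (F2), $TV(\nu_y^f,\nu_{y'}^f)\le\sqrt p\,\|y-y'\|$. Since $\pi_f=\int\nu_y^f\,\rho_f(dy)$, an exact draw from $\nu_Y^f$ would have error at most $\varepsilon/8$.

Rescale space by $\sqrt{2\eta}$. Then $\nu_Y^f$ and $\nu_Y^{\hat f}$ are $1$-strongly log-concave, and the gradient of $h=f-\hat f$ is Lipschitz with constant $4\beta\eta\le\frac18$. Run Lemma 1 with $\nu_0=\nu_Y^{\hat f}$, $\ell=1+CHp^{-s/2}$ and accuracy $\varepsilon/8$. Its hypothesis holds unless $e(Y)>1$, which has probability at most $\varepsilon/8$. Its query bound holds in every case. The errors sum to less than $\varepsilon$.

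If $Hp^{-s/2}\le c\varepsilon$, output a draw from $\nu_Y^{\hat f}$ instead. This uses no queries. By (F2) and Lemma 5, it adds error at most $CHp^{-s/2}+\varepsilon/8\le\varepsilon/2$. □

*Proof of Lemma 6.* Write $f(x)=v\,\Xi(x\sqrt{p/d})$, where $\Xi$ has covariance
$$e^{-\|z-z'\|^2/2}=\mathbb E\cos\langle w,z-z'\rangle,\qquad w\sim\mathcal N(0,I_d).$$

**Part 1.** Let $1\le j\le s$. We have $\mathbb E\|\nabla^j\Xi(z)\|^2=\mathbb E\|w\|^{2j}\le Cd^j$. For a unit tensor $\Theta$, Wick's formula gives
$$\mathrm{Var}\langle\Theta,\nabla^j\Xi(z)\rangle=\mathbb E\langle\Theta,w^{\otimes j}\rangle^2\le Cd^{\lfloor j/2\rfloor}\le Cd^{j-1}.$$
For increments between $z$ and $z'$, the integrands gain a factor at most $\langle w,z-z'\rangle^2$. By equivalence of moments of Gaussian polynomials, both bounds gain a factor $C\|z-z'\|^2$.

Gaussian concentration shows that, for $u\ge1$, each of
$$\|\nabla^j\Xi(z)\|\le Cd^{j/2}u,\qquad\|\nabla^j\Xi(z)-\nabla^j\Xi(z')\|\le Cd^{j/2}u\,\|z-z'\|$$
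fails with probability at most $e^{-du^2}$. The same holds for $\nabla^2\Xi$ in operator norm, with $\sqrt d$ in place of $d^{j/2}$. To see this, use a $\frac14$-net of directions, in each of which the two variances are at most $C$ and $C\|z-z'\|^2$.

Chain over $2^{-n}$-nets of the ball of radius $\sqrt p$. They have size at most $(3\cdot2^n\sqrt p)^d$, so we may take $u=C\sqrt{n+\log(2+p)}$ at level $n\ge0$. With probability at least $1-e^{-d}$, uniformly on $\Omega$,
$$\|\nabla^jf\|\le Cv\,p^{j/2}\sqrt{\log(2+p)},\qquad\|\nabla^2f\|_{\rm op}\le Cv\,p\sqrt{\log(2+p)/d}.$$
Call this event $\mathcal G$. For small $c_0$ it implies Assumption B and $\|\nabla f\|\le\sqrt d$. Then $U_0+f$ is $1$-strongly convex with oscillation at most $3d$, proving part 1.

**Part 2.** By the density bound, every ball of radius $e^{-4}\sqrt d$ has mass at most $e^{-d}$. Points farther apart than this have $k\le e^{-cp}$. The same argument applies to the prior $\pi_0$.

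**Part 3.** Put $Z=e^{-v^2/2}\int e^{-f}d\pi_0$, so that $\mathbb EZ=1$. Using $v^2\le d/2$ and part 2 for $\pi_0$,
$$\mathrm{Var}\,Z=\mathbb E_{X,X'\sim\pi_0}e^{v^2k(X,X')}-1\le de^{-cp}+e^{-d/2}.$$
A Gaussian change of mean gives $\mathbb E[Z\,\pi_f(f\in I)]=\mathcal N(-v^2,v^2)(I)$. Removing the factor $Z$ changes the left side by at most $\sqrt{\mathrm{Var}\,Z}$. Since $C_0\log d\le p\le d$, this proves the claim with a smaller $c$. □

*Proof of Theorem 2.* Write $f(x)=v\,\xi(\phi(x))$, where $\xi$ is an isonormal Gaussian process on a Hilbert space and $\langle\phi(x),\phi(x')\rangle=k(x,x')$. Run the algorithm on this field, enforcing its query budget also outside $\mathcal G$.

Condition on its random seed, and apply Gram–Schmidt to the features of its queries. Each new unit vector $e_i$ is determined by earlier answers, so each $\xi(e_i)$ is standard Gaussian given the past. Let $P$ project onto the span of the $e_i$, and put $\xi_P=\sum_i\xi(e_i)e_i$. After at most $n$ queries,
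$$\mathbb E\|\xi_P\|^2\le n,\tag{6}$$
and $\xi$ is still isonormal on $\ker P$ given the transcript.

**Part 1.** We may assume $v^2\ge32$. Query the $M$ outputs as well. Let $\Psi$ be the largest number of outputs that all have $f\le-v^2/2$ and have pairwise $k\le1/M$. Their Gram matrix has operator norm at most $2$. Summing $f(x)^2=v^2\langle\xi_P,\phi(x)\rangle^2$ over them gives
$$\Psi v^4/4\le2v^2\|\xi_P\|^2.\tag{7}$$
On $\mathcal G$, the assumed coupling and part 2 of Lemma 6 give
$$\mathbb E[\Psi\mid f]\ge M\big(\pi_f(f\le-v^2/2)-\tfrac12-M^2e^{-d}\big).$$
By part 3 of that lemma, $\mathbb E\,\pi_f(f\le-v^2/2)\ge1-e^{-v^2/8}-e^{-cp}$. Thus $\mathbb E\Psi\ge M/4$ for large $C_0$. Now (6) and (7) yield $N+M\ge Mv^2/32$.

For a $(Q,T,\frac12)$-sampler, make $M=Q$ independent runs. Given $S$, couple each run maximally with an independent draw from $\pi_f$. The bound applies with $N=Q+QT$.

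**Training leaves most points unexplored.** For parts 2 and 3, let $P$ be the projection after training, so $\operatorname{rank}P\le Q$. The vectors $\psi_i(x)=\sqrt{d/p}\,\partial_i\phi(x)$ are orthonormal, and
$$\langle\psi_i(x),\psi_i(x')\rangle=\big(1-\tfrac pd(x_i-x_i')^2\big)k(x,x').$$
Hence every $\psi\in\{\phi,\psi_1,\dots,\psi_d\}$ satisfies $\langle\psi(x),\psi(x')\rangle^2\le Ck(x,x')$. On $\mathcal G$, part 2 of Lemma 6 gives
$$\mathbb E_{\pi_f}\|P\psi\|^2\le Q\,\big\|\mathbb E_{\pi_f}\psi\otimes\psi\big\|_{\rm HS}=Q\,\big(\mathbb E\langle\psi(X),\psi(X')\rangle^2\big)^{1/2}\le CQe^{-cp}.\tag{8}$$
This holds for every projection of rank at most $Q$, however it depends on $f$.

**Part 2.** Let $E=\{x:\|P\phi(x)\|(1+\|\xi_P\|)\le\varepsilon\}$. By (6), (8) and Markov's inequality, $\mathbb E[\mathbb 1_{\mathcal G}\,\pi_f(E^c)]\le\varepsilon$.

Given the transcript, $f(x)/v$ is Gaussian. For $x\in E$ its mean is at most $\varepsilon$ in absolute value and its variance is at least $1-\varepsilon^2$. Since $T=0$, the law $\mu_S$ is determined by the seed and transcript. Therefore
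$$\mathbb E\,\mu_S(E\cap\{f<0\})\le\tfrac12+\varepsilon.$$
Let $\Phi$ be the standard normal distribution function. Lemma 6 and the accuracy of the sampler give
$$\Phi(v)\le\mathbb E\big[\mathbb 1_{\mathcal G}\,\pi_f(f<0)\big]+2\varepsilon\le\tfrac12+5\varepsilon.$$
As $\varepsilon\le\frac1{20}$, this forces $v\le1$. On that range $\Phi(v)\ge\frac12+\frac v3$, so $v\le15\varepsilon$.

**Part 3.** Let $E'=\{x:\sum_i\|P\psi_i(x)\|^2\le d/4\}$. By (8), $\pi_f(E')\ge1-CQe^{-cp}$ on $\mathcal G$.

For $x\in E'$, the covariance of $\nabla f(x)$ given the transcript has at least $d/2$ eigenvalues of size at least $v^2p/(2d)$. Bounding the Gaussian density on their eigenspace gives
$$\mathbb P\big(\|G(x)-\nabla f(x)\|^2\le c_1pv^2\ \big|\ \text{transcript}\big)\le(Cc_1)^{d/4}\le e^{-4d}$$
for a small constant $c_1$. Integrate over $E'$, using the density bound in Lemma 6:
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\pi_f(\|G-\nabla f\|^2\le c_1pv^2)\big]\le e^{-d}+CQe^{-cp}\le\tfrac1{20}.$$
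Since $\mathbb P(\mathcal G)\ge\frac12$, some realization in $\mathcal G$ satisfies the claim.

All three arguments use the algorithm's guarantee only on $\mathcal G$, where the target is $1$-strongly log-concave. □

*Proof of Corollary 1.* For fixed $\beta$, the constant $A$ is bounded, and $\Lambda=O(\log d)$ whenever $p$ is polynomial in $d$. Theorem 1 with $p$ a small multiple of $\log Q/\log^3d$ gives the upper bound. Theorem 2 with $\min(\beta,1)$ and $p=C_0\log(dQ)$ gives the lower bound, which is trivial if this $p$ exceeds $d$.

For $T=0$, apply Theorem 1 with $p$ a large multiple of $\sqrt d/\varepsilon$. Conversely, put $p=C_0\log(dQ/\varepsilon)$. Either $p>d\ge\sqrt d/\varepsilon$, or part 2 of Theorem 2 gives $p=\Omega\big(\sqrt d/(\varepsilon\sqrt{\log d})\big)$. In both cases $\log Q=\tilde\Omega(\sqrt d/\varepsilon)$. □
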